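\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{thmarea}{Area formula}
\newtheorem*{thmram}{Ram's theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{counterex}{Counterexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ReLU}{ReLU}

\title[Symmetry-Preserving Paths Without Monotonicity]{Symmetry-Preserving Paths in Integrated Gradients Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  We show that a rectifiable path of any shape that preserves the
  symmetry of two variables contains an arc, from baseline to input,
  on which the two variables are equal.  This extends the theorem of
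  Lerma and Lucas, and the characterization of Integrated Gradients by
  Lundstrom and Razaviyayn, from monotonic paths to all paths without
  loops.  For $r$ variables in place of two, such an arc is forced
  exactly when $r$ is a prime power.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Integrated Gradients and Other Path Methods}

Let $F:\R^n\to\R$ be the score computed by a neural network, $q$ an
input, and $p$ a baseline to which the input is compared.  A
\emph{path method} divides the change $F(q)-F(p)$ among the $n$
variables by choosing a path $\gamma$ from $p$ to $q$ and crediting
$x_i$ with
\begin{equation}\label{e:attr}
  A_i^\gamma(F)=\int_0^1 \partial_iF(\gamma(t))\,\gamma_i'(t)\,dt\,.
\end{equation}
In this paper the path may depend on $p$ and $q$, but not on $F$.  The
Integrated Gradients (IG) method of Sundararajan, Taly and Yan
\cite{sty} uses the segment from $p$ to $q$.  Other choices are in use,
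and they need not move each coordinate in one direction only.  For
instance, when an image is gradually sharpened from a blurred copy of
itself, as in \cite{xu}, a pixel may first brighten and then darken.

Two requirements have been used to single out the segment.

\begin{itemize}
\item \emph{Symmetry preservation.}  If $F$ is unchanged by exchanging
  $x_i$ with $x_j$, and $p_i=p_j$, $q_i=q_j$, then $x_i$ and $x_j$ get
  the same attribution.

\item \emph{Affine scale invariance.}  An affine change of units in one
  variable, made in $F$, $p$ and $q$ at once, leaves the attributions
  as they were.
\end{itemize}

\subsection{Which Paths Preserve Symmetry}

\subsubsection{Monotonic Paths}

Theorem~1 of \cite{sty} asserts that symmetry preservation alone
characterizes IG among path methods.  Lerma and Lucas \cite{ll} pointed
out that the requirement says nothing unless the endpoints have tied
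coordinates, and proved the following corrected statement
\cite[Theorem~1]{ll}.  A strictly monotonic, continuously
differentiable path with $p_i=p_j$ and $q_i=q_j$ preserves the symmetry
of $x_i$ and $x_j$ if and only if $\gamma_i(t)=\gamma_j(t)$ for all
$t$.  Lundstrom and Razaviyayn \cite[Theorem~3]{lr} then showed that IG
is the only method with monotonic, piecewise smooth paths that meets
both of the above requirements.  These are the strongest results on
symmetry-preserving paths that we know of.  As Lundstrom, Huang and
Razaviyayn observe \cite{lhr}, monotonicity is inherited from the
theory of cost sharing, and in the attribution problem it is an
additional assumption.

The proofs in \cite{sty,ll,lr} isolate one excursion of the path away
from the hyperplane $x_i=x_j$ and build a function that detects it.
Monotonicity guarantees that the rest of the path does not interfere.
Without it, the path can return later and cancel the asymmetry of the
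excursion exactly (Counterexample~\ref{c:loops}).

\subsubsection{Arbitrary Paths}

We prove that, whatever cancellation takes place, the path cannot do
without the hyperplane.  The results are as follows.

\begin{itemize}
\item Every rectifiable path that preserves the symmetry of $x_i$ and
  $x_j$, with $p_i=p_j$ and $q_i=q_j$, contains an arc from $p$ to $q$
  inside the hyperplane $x_i=x_j$.  The same is true for several groups
  of tied variables if the product of their sizes is a prime power
  (Theorem~\ref{t:arc}).

\item Consequently the equivalence of Lerma and Lucas holds for every
  rectifiable path without loops, in every dimension, and it is enough
  to test it on polynomials, or on networks with two ReLU neurons
  (Theorem~\ref{t:loopfree}).  The characterization of IG in \cite{lr}
  extends to the same class of paths (Corollary~\ref{c:ig}).  Both
  statements are false if loops are allowed.

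\item The prime power condition is necessary.  More generally, we
  determine the numbers $k$ for which an average of $k$ paths can
  preserve symmetry without containing such an arc
  (Theorem~\ref{t:sharp}).
\end{itemize}

Symmetry preservation is a linear condition on the attributions, and
the average of any path with its mirror image satisfies it.  A proof
must therefore use the fact that a single path crosses a surface an
integer number of times.  We count crossings modulo a prime.  Counting
orbits to detect a fixed set is the basic idea of Smith theory
\cite{smith}, and combining orbits of coprime sizes when there is no
suitable prime is familiar from the work of \"Ozaydin \cite{ozaydin}.
The difficulty here is that a symmetry-preserving path is not assumed
to be invariant under any permutation.  We derive a partial invariance
by a blow-up argument, a standard device of geometric measure theory,
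and treat separately the crossings to which it does not apply.

\section{Main Results}

We begin by fixing the paths and functions to be considered.  The
exchange of the $i$-th and $j$-th coordinates is denoted by
$\sigma_{ij}$, or by $\sigma$ when the indices are clear.  A function
$F$ is \emph{symmetric} in $x_i$ and $x_j$ if its domain is invariant
under $\sigma$ and $F\circ\sigma=F$.

\begin{definition}
  A \emph{path} is a Lipschitz continuous map $\gamma:[0,1]\to\R^n$.  A
  function $F$ is \emph{admissible} for $\gamma$ if it is Lipschitz
  continuous on an open set containing the image of $\gamma$, and
  differentiable at $\gamma(t)$ for almost every~$t$.
\end{definition}

Every rectifiable curve has a Lipschitz parametrization, so this covers
all curves of finite length.  Admissibility is the hypothesis placed on
$F$ in \cite{ll}.  Attributions change sign when a path is reversed and
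add up when paths are concatenated.  For a $C^1$ function $\Phi$ the
chain rule gives
\begin{equation}\label{e:swap}
  A_i^\gamma(\Phi\circ\sigma)=A_j^{\sigma\gamma}(\Phi)\,,\qquad
  A_j^\gamma(\Phi\circ\sigma)=A_i^{\sigma\gamma}(\Phi)\,.
\end{equation}

\begin{definition}\label{d:sym}
  A path $\gamma$ \emph{preserves the symmetry} of $x_i$ and $x_j$ if
  $A_i^\gamma(F)=A_j^\gamma(F)$ for every polynomial $F$ that is
  symmetric in $x_i$ and $x_j$.
\end{definition}

This asks less than the definition in \cite{ll}, which uses all
admissible symmetric functions.  Polynomials can also be traded for the
small networks
\begin{equation}\label{e:relu}
  F_{w,b}(x)=\ReLU(w\cdot x-b)+\ReLU(w\cdot\sigma x-b)\,,
\end{equation}
where $w\in\R^n$, $b\in\R$ and $\ReLU(s)=\max(s,0)$.

\begin{prop}\label{p:test}
  If $A_i^\gamma(F_{w,b})=A_j^\gamma(F_{w,b})$ whenever $F_{w,b}$ is
  admissible, then $\gamma$ preserves the symmetry of $x_i$ and $x_j$.
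  If $\gamma$ preserves that symmetry, then
  $A_i^\gamma(F)=A_j^\gamma(F)$ for every $C^1$ function $F:\R^n\to\R$
  symmetric in $x_i$ and $x_j$.
\end{prop}

\begin{proof}
  Fix $w$.  For all but countably many $b$, the set of times at which
  $w\cdot\gamma(t)=b$ or $w\cdot\sigma\gamma(t)=b$ has measure zero.
  For these $b$ the function $F_{w,b}$ is admissible, and its gradient
  at $x=\gamma(t)$ is
  $\mathbf{1}_{\{w\cdot x>b\}}\,w+\mathbf{1}_{\{w\cdot\sigma x>b\}}\,\sigma w$
  for almost every $t$.  Let $\varphi$ be smooth with compact support
  in $\R$, so that $\int\varphi''(b)\mathbf{1}_{\{s>b\}}\,db=\varphi'(s)$.
  Multiplying the assumed equality by $\varphi''(b)$ and integrating in
  $b$, we obtain by Fubini's theorem the same equality for
  $\varphi(w\cdot x)+\varphi(w\cdot\sigma x)$.  We may take
  $\varphi(s)=s^k$ on any bounded interval, and the powers
  $(w\cdot x)^k$ span all polynomials.  Thus the equality holds for
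  $P+P\circ\sigma$, for every polynomial $P$.  This is the first claim.

  For the second, choose polynomials $P_k$ that converge to $F$,
  together with their first derivatives, uniformly on a cube containing
  the images of $\gamma$ and $\sigma\gamma$.  Apply the hypothesis to
  $(P_k+P_k\circ\sigma)/2$ and let $k\to\infty$.
\end{proof}

Our next goal is to see what symmetry preservation means near a single
point.

\begin{definition}
  A time $t\in(0,1)$ is \emph{regular} if it is a Lebesgue point of
  $\gamma'$ and $\gamma'(t)\neq0$.  A point $x\in\R^n$ is
  \emph{regular} if $\gamma^{-1}(x)$ is a finite, possibly empty, set
  of regular times.  For a regular point $x$ and a unit vector $u$, the
  \emph{net multiplicity} $m(x,u)$ is the number of
  $t\in\gamma^{-1}(x)$ for which $\gamma'(t)$ is a positive multiple of
  $u$, minus the number for which it is a negative multiple.  A unit
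  vector is \emph{oblique} if at least two of its coordinates are
  nonzero.
\end{definition}

The unit vectors that are not oblique are the vectors $\pm e_k$ along
the coordinate axes.

\begin{prop}[Local Mirror Symmetry]\label{p:local}
  Suppose that $\gamma$ preserves the symmetry of $x_i$ and $x_j$, and
  that $x$ and $\sigma x$ are regular points.  If $u$ is oblique and
  $(u_i,u_j)\neq(0,0)$, then $m(x,u)=m(\sigma x,\sigma u)$.
\end{prop}

\begin{proof}
  Write $D^\gamma=A_i^\gamma-A_j^\gamma$.  For any $C^1$ function
  $\Phi$, Proposition~\ref{p:test} applies to $\Phi+\Phi\circ\sigma$,
  and by (\ref{e:swap}) it yields
  \begin{equation}\label{e:defect}
    D^\gamma(\Phi)=D^{\sigma\gamma}(\Phi)\,.
  \end{equation}

  Now let $\Phi$ be smooth and supported in a ball $\{|y|\le R\}$, and
  put $\Phi_\varepsilon(y)=\Phi((y-x)/\varepsilon)$.  Let $t_a$ run
  over $\gamma^{-1}(x)$, and let $v_a=\gamma'(t_a)$.  Close to $t_a$ we
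  have $|\gamma(t)-x|\ge|v_a|\,|t-t_a|/2$, and away from these times
  $\gamma$ stays at a positive distance from $x$.  Choose $L$ greater
  than every $2R/|v_a|$.  For small $\varepsilon$, only the disjoint
  intervals $|t-t_a|\le L\varepsilon$ contribute to the attributions of
  $\Phi_\varepsilon$, so
  \[
    A_k^\gamma(\Phi_\varepsilon)=\sum_a\int_{-L}^{L}
    \partial_k\Phi\Bigl(\frac{\gamma(t_a+\varepsilon s)-x}{\varepsilon}\Bigr)\,
    \gamma_k'(t_a+\varepsilon s)\,ds\,.
  \]
  Since $t_a$ is a Lebesgue point, $\gamma'(t_a+\varepsilon s)\to v_a$
  in $L^1([-L,L])$, and the argument of $\partial_k\Phi$ tends
  uniformly to $sv_a$.  For $v\neq0$ set
  \[
    \tilde v=v_ie_i-v_je_j\,,\qquad
    \Lambda_v(\Phi)=\int_\R \tilde v\cdot\nabla\Phi(sv)\,ds\,.
  \]
  We have shown that
  $D^\gamma(\Phi_\varepsilon)\to\sum_a\Lambda_{v_a}(\Phi)$ as
  $\varepsilon\to0$.  The same computation applies to the path
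  $\sigma\gamma$, whose velocities at $x$ are the vectors $\sigma w_b$,
  where $w_b$ runs over the velocities of $\gamma$ at $\sigma x$.
  Hence (\ref{e:defect}) gives
  \begin{equation}\label{e:blowup}
    \sum_a\Lambda_{v_a}(\Phi)=\sum_b\Lambda_{\sigma w_b}(\Phi)\,.
  \end{equation}
  Note that $\Lambda_{\lambda v}=\sgn(\lambda)\Lambda_v$ for
  $\lambda\neq0$.

  The vector $\tilde u$ is not a multiple of $u$.  Indeed
  $\tilde u\neq0$, and $\tilde u=\lambda u$ with $\lambda\neq0$ would
  force $u_k=0$ for $k\neq i,j$, as well as $u_i=\lambda u_i$ and
  $-u_j=\lambda u_j$.  Then $u$ would have only one nonzero coordinate.
  So there is a vector $z$ with $z\cdot u=0$ and $z\cdot\tilde u=1$.
  Take a smooth $\psi\ge0$ with $\psi(u)>0$, supported in a ball about
  $u$ that misses all of the lines $\R v_a$ and $\R\sigma w_b$ other
  than $\R u$.  Let $\Phi(y)=(z\cdot y)\,\psi(y)$.  On $\R u$ we have
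  $\nabla\Phi=\psi z$, so $\Lambda_u(\Phi)=\int\psi(su)\,ds>0$.  The
  other lines contribute nothing, and (\ref{e:blowup}) becomes
  $m(x,u)\Lambda_u(\Phi)=m(\sigma x,\sigma u)\Lambda_u(\Phi)$.
\end{proof}

To pass from points to the whole path we will slice it along the level
sets of a function.  The tool for this is the following classical
result.

\begin{thmarea}
  If $h:[0,1]\to\R$ is Lipschitz continuous, $g$ is measurable, and
  $g\,|h'|$ is integrable, then
  \[
    \int_0^1 g(t)\,|h'(t)|\,dt=\int_\R\ \sum_{t\in h^{-1}(c)}g(t)\ dc\,.
  \]
\end{thmarea}

\begin{proof}
  See \cite[Theorem~3.2.3]{federer}.
\end{proof}

A baseline and an input may have many tied coordinates, so we state the
main theorem for an arbitrary pattern of ties.

\begin{definition}
  Let $\cP$ be a partition of $\{1,\dots,n\}$ into \emph{blocks}, not
  all of size one, and let $N(\cP)$ be the product of the sizes of the
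  blocks.  The \emph{diagonal} of $\cP$ is the subspace
  \[
    \Delta=\{x\in\R^n : x_i=x_j \text{ whenever $i,j$ lie in the same block}\}\,.
  \]
  A path is \emph{$\cP$-symmetry preserving} if it preserves the
  symmetry of $x_i$ and $x_j$ for all distinct $i,j$ in the same block.
\end{definition}

The situation studied in \cite{ll} is that of one block $\{i,j\}$, with
all other blocks of size one.  There $N(\cP)=2$ and $\Delta$ is the
hyperplane $x_i=x_j$.

\begin{thm}\label{t:arc}
  Suppose that $N(\cP)$ is a power of a prime $\ell$.  Let $\gamma$ be
  a $\cP$-symmetry preserving path from $p$ to $q$, where $p$ and $q$
  are distinct points of $\Delta$.  Then the image of $\gamma$ contains
  an arc that joins $p$ to $q$ and lies in $\Delta$.
\end{thm}

\begin{proof}
  Let $K=\gamma([0,1])\cap\Delta$.  A compact connected set of finite
  one-dimensional Hausdorff measure is arcwise connected
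  \cite[Lemma~3.12]{falconer}, so it suffices to prove that $p$ and $q$
  belong to the same connected component of $K$.  Suppose they do not.
  As $K$ is compact, it is then a disjoint union of compact sets
  $K_0\ni p$ and $K_1\ni q$.

  \smallskip
  \emph{Step 1: a surface that the path must cross.}
  Let $G$ be the group of coordinate permutations that map each block
  to itself.  Let $\pi$ be the orthogonal projection onto $\Delta$,
  which replaces each coordinate by the mean over its block, and put
  $\rho(x)=|x-\pi x|^2$.  Then $\nabla\rho(x)=2(x-\pi x)$, and $\pi$
  and $\rho$ are $G$-invariant.  Choose a smooth function equal to $1$
  near $K_0$ and to $0$ near $K_1$, and let $\chi$ be its composition
  with $\pi$.  Thus $\chi$ is $G$-invariant, equals $1$ on an open set
  $V_0\supseteq K_0$, and equals $0$ on an open set
  $V_1\supseteq K_1$.  By compactness there is $\delta>0$ such that
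  every point of the path with $\rho\le\delta$ lies in $V_0\cup V_1$.

  Let $h=\rho\circ\gamma$.  Let $Z$ consist of $0$, $1$, the times that
  are not Lebesgue points of $\gamma'$, and the times at which $h'=0$.
  By the area formula with $g=1$ and $g=\mathbf{1}_Z$, there is a Borel
  set $C$ of full measure in $(0,\delta)$ such that $h^{-1}(c)$ is
  finite and disjoint from $Z$ for each $c\in C$.  For such $c$, every
  point with $\rho(x)=c$ is regular.  Put
  \[
    T_c=\{t : h(t)=c,\ \chi(\gamma(t))=1\}\,.
  \]
  The function $t\mapsto\chi(\gamma(t))\mathbf{1}_{\{h(t)<c\}}$ equals
  $1$ at $t=0$ and $0$ at $t=1$.  It is locally constant outside $T_c$,
  and it jumps by $-\sgn h'(t)$ at $t\in T_c$.  Therefore
  \begin{equation}\label{e:one}
    \sum_{t\in T_c}\sgn h'(t)=1\qquad(c\in C)\,.
  \end{equation}

  \smallskip
  \emph{Step 2: symmetry preservation on that surface.}
  Let $\psi$ be continuous with compact support in $(0,\delta)$, and
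  set $\varphi(s)=-\int_s^\delta\psi$.  The function
  $F=\chi\cdot(\varphi\circ\rho)$ is $C^1$ and $G$-invariant.  At each
  point of the path either $\varphi(\rho)=0$ or $\nabla\chi=0$, so
  \[
    A_i^\gamma(F)=\int_0^1\psi(h(t))\,f_i(t)\,dt\,,\qquad
    f_i(t)=\chi(\gamma(t))\,\partial_i\rho(\gamma(t))\,\gamma_i'(t)\,.
  \]
  Let $i,j$ be in the same block.  Since $\psi$ is arbitrary,
  Proposition~\ref{p:test} shows that the images under $h$ of the
  signed measures $f_i\,dt$ and $f_j\,dt$ agree on $(0,\delta)$.  For a
  Borel set $E\subseteq C$ we have $h'\neq0$ on $h^{-1}(E)$, and the
  area formula gives
  \[
    \int_{h^{-1}(E)}f_i\,dt=\int_E a_i(c)\,dc\,,\qquad
    a_i(c)=\sum_{t\in T_c}
    \frac{\partial_i\rho(\gamma(t))\,\gamma_i'(t)}{|h'(t)|}\,.
  \]
  Hence $a_i(c)=a_j(c)$ for almost every $c\in C$.  Fix one $c\in C$ at
  which this holds for all pairs $i,j$ in a common block.

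  We now regroup the crossings by position and direction.  Let
  \[
    \cE=\{(x,u) : \rho(x)=c,\ \chi(x)=1,\ |u|=1,\ u\cdot\nabla\rho(x)>0\}\,.
  \]
  The group $G$ acts on $\cE$ by $g(x,u)=(gx,gu)$, and $m$ is nonzero
  at only finitely many elements of $\cE$.  Each $t\in T_c$ determines
  exactly one $(x,u)\in\cE$ with $\gamma(t)=x$ and
  $\gamma'(t)=\lambda u$, and $\lambda$ has the sign of $h'(t)$.  Thus
  (\ref{e:one}) and the definition of $a_i$ read
  \begin{equation}\label{e:sums}
    \sum_{\cE}m(x,u)=1\,,\qquad
    a_i(c)=\sum_{\cE}m(x,u)\,\frac{u_i\,\partial_i\rho(x)}{u\cdot\nabla\rho(x)}\,.
  \end{equation}
  We will show that the oblique directions and the axis directions each
  contribute a multiple of $\ell$ to the first sum.

  \smallskip
  \emph{Step 3: oblique directions.}
  Let $(x,u)\in\cE$ with $u$ oblique.  Write $x_B$, $u_B$ for the
  restrictions of $x$, $u$ to a block $B$.  Let $G_u$ be the subgroup
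  of $G$ generated by the transpositions inside those blocks for which
  $u_B\neq0$.  Since $G_{gu}=G_u$ for $g\in G$, the sets
  $G_u\cdot(x,u)$ partition the oblique part of $\cE$.

  The function $m$ is constant on each of these sets.  To see this, it
  is enough to consider a transposition $\sigma_{ij}$ inside a block
  $B$ with $u_B\neq0$.  If $(u_i,u_j)\neq(0,0)$ we use
  Proposition~\ref{p:local}.  Otherwise pick $k\in B$ with $u_k\neq0$,
  and apply $\sigma_{ik}$, $\sigma_{ij}$, $\sigma_{jk}$ in this order.
  Their composition is $\sigma_{ij}$, and each of them moves the
  nonzero entry $u_k$, so Proposition~\ref{p:local} applies at all
  three stages.

  Because $u\cdot(x-\pi x)>0$, there is a block $B$ such that
  $u_B\neq0$ and $x_B$ is not constant.  The map $(x',u')\mapsto x'_B$
  sends $G_u\cdot(x,u)$ equivariantly onto the set of rearrangements of
  $x_B$, so its fibers all have the same size.  The number of
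  rearrangements is a multinomial coefficient divisible by
  $\binom{|B|}{s}$, where $0<s<|B|$ is the number of times one of the
  values occurs in $x_B$.  Now $|B|$ is a power of $\ell$, so
  $(1+X)^{|B|}\equiv1+X^{|B|}\pmod\ell$ and $\ell$ divides
  $\binom{|B|}{s}$.  Hence $\ell$ divides the size of
  $G_u\cdot(x,u)$, and so it divides the sum of $m$ over the oblique
  part of $\cE$.

  \smallskip
  \emph{Step 4: axis directions.}
  Let $M_i$ be the sum of $m(x,u)$ over the elements of $\cE$ with
  $u=\pm e_i$.  If $\{i\}$ is a block, then $\partial_i\rho=0$, there
  are no such elements, and $M_i=0$.  In general (\ref{e:sums}) gives
  $a_i(c)=M_i+O_i$, where $O_i$ is the part of the sum that comes from
  oblique $u$.

  Let $i,j$ be distinct indices in a block $B$.  Only the oblique
  elements with $(u_i,u_j)\neq(0,0)$ contribute to $O_i$ or $O_j$.  The
  involution $\sigma_{ij}$ permutes these elements, preserves $m$ by
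  Proposition~\ref{p:local}, preserves $u\cdot\nabla\rho(x)$, and
  exchanges $u_i\partial_i\rho(x)$ with $u_j\partial_j\rho(x)$.  So
  $O_i=O_j$.  Since $a_i(c)=a_j(c)$, it follows that $M_i=M_j$.  The
  integers $M_i$, $i\in B$, are therefore equal, and when $|B|>1$ their
  sum is divisible by $|B|$, hence by $\ell$.

  \smallskip
  By Steps 3 and 4, $\ell$ divides $\sum_{\cE}m(x,u)$.  This
  contradicts (\ref{e:sums}).
\end{proof}

If the path has no loops, the arc just found must be the whole path.

\begin{definition}
  A path $\gamma$ is \emph{loop-free} if $\gamma(s)=\gamma(t)$ with
  $s<t$ implies that $\gamma$ is constant on $[s,t]$.
\end{definition}

Every injective path is loop-free, and so is every path whose
coordinates are monotonic, strictly or not.  The next theorem therefore
contains \cite[Theorem~1]{ll}.

\begin{thm}\label{t:loopfree}
  Let $i\neq j$, and let $\gamma$ be a loop-free path in $\R^n$ with
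  $\gamma_i(0)=\gamma_j(0)$ and $\gamma_i(1)=\gamma_j(1)$.  The
  following are equivalent.
  \begin{itemize}
  \item[(1)] $\gamma_i=\gamma_j$ on $[0,1]$.
  \item[(2)] $A_i^\gamma(F)=A_j^\gamma(F)$ for every admissible $F$
    symmetric in $x_i$ and $x_j$.
  \item[(3)] The same equality holds for every polynomial symmetric in
    $x_i$ and $x_j$.
  \item[(4)] The same equality holds for every admissible network of
    the form~{\rm(\ref{e:relu})}.
  \end{itemize}
\end{thm}

\begin{proof}
  A symmetric function satisfies $\partial_iF(x)=\partial_jF(x)$ at any
  point with $x_i=x_j$ where it is differentiable.  So (1) implies (2),
  as in \cite{ll}.  Clearly (2) implies (4), and (4) implies (3) by
  Proposition~\ref{p:test}.

  Assume (3), and let $p=\gamma(0)$, $q=\gamma(1)$.  If $p=q$, then
  $\gamma$ is constant and (1) holds.  Otherwise Theorem~\ref{t:arc},
  with $\ell=2$, provides an arc $J$ from $p$ to $q$ that lies both in
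  the image of $\gamma$ and in the hyperplane $x_i=x_j$.  Since
  $\gamma$ is loop-free, for any $t$ the compact sets $\gamma([0,t])$
  and $\gamma([t,1])$ have only the point $\gamma(t)$ in common.  They
  cover $J$ and both meet it.  As $J$ is connected, $\gamma(t)\in J$,
  and so $\gamma_i(t)=\gamma_j(t)$.
\end{proof}

We turn to the uniqueness of IG.  Let $Q\subseteq\R^n$ be a product of
intervals that contains a cube $[\alpha,\beta]^n$ with $\alpha<\beta$.
A path method on $Q$ assigns to each pair $p,q\in Q$ a path
$\gamma^{p,q}$ from $p$ to $q$.  It is \emph{symmetry preserving} if
$\gamma^{p,q}$ preserves the symmetry of $x_i$ and $x_j$ whenever
$p_i=p_j$ and $q_i=q_j$.  It is \emph{affine scale invariant} if
\[
  A_k^{\gamma^{Tp,Tq}}(F\circ T^{-1})=A_k^{\gamma^{p,q}}(F)
\]
for all $k$, all polynomials $F$, and all maps $T$ that replace one
coordinate $x_i$ by $ax_i+b$, $a\neq0$, provided that
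$p,q,Tp,Tq\in Q$.  The reduction to tied endpoints in the next proof is
the one used in \cite{lr}.

\begin{cor}\label{c:ig}
  IG is the only symmetry-preserving, affine scale invariant path
  method whose paths are loop-free.  More precisely, in such a method
  every $\gamma^{p,q}$ is a monotonic parametrization of the segment
  from $p$ to $q$.
\end{cor}

\begin{proof}
  IG plainly has the stated properties.  For the converse, we first
  check that a nonconstant loop-free path $\gamma$ has its image
  determined by the attributions it gives to polynomials.  Let $\mu$ be
  the image under $\gamma$ of the vector measure $\gamma'\,dt$.  Then
  $A_k^\gamma(F)=\int\partial_kF\,d\mu_k$, and $\partial_kF$ runs over
  all polynomials, so the attributions determine $\mu$.  Since $\gamma$
  is loop-free, $\mu(\gamma([s,t]))=\gamma(t)-\gamma(s)$.  Every
  neighborhood of a point of the path contains a piece $\gamma([s,t])$
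  with $\gamma(s)\neq\gamma(t)$.  Hence the support of $\mu$ is the
  image of $\gamma$.

  If $p=q$ the path is constant, so let $p\neq q$, and write
  $\Gamma^{p,q}$ for the image of $\gamma^{p,q}$.  By the chain rule,
  affine scale invariance says that $\gamma^{Tp,Tq}$ and
  $T\gamma^{p,q}$ give the same attributions to polynomials.  Thus
  $\Gamma^{Tp,Tq}=T\Gamma^{p,q}$.  Rescaling the coordinates one at a
  time, we may assume that $p_i=\alpha$ and $q_i=\beta$ for each $i$ in
  the set $I=\{i:p_i\neq q_i\}$.  For $k\notin I$, the map that
  replaces $x_k$ by $2x_k-p_k$ fixes $p$ and $q$, so it preserves the
  bounded set $\Gamma^{p,q}$.  This forces $x_k=p_k$ on
  $\Gamma^{p,q}$.  For $i,j\in I$, Theorem~\ref{t:loopfree} gives
  $x_i=x_j$ on $\Gamma^{p,q}$.  The path therefore lies in the line
  through $p$ and $q$, and a loop-free path in a line is monotonic by
  the intermediate value theorem.
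\end{proof}

It remains to ask whether the arithmetic hypothesis in
Theorem~\ref{t:arc} is needed.  The answer rests on the following fact.

\begin{thmram}
  For $r\ge2$, the greatest common divisor of the numbers
  $\binom{r}{s}$, $0<s<r$, is $\ell$ if $r$ is a power of a prime
  $\ell$, and is $1$ otherwise.
\end{thmram}

\begin{proof}
  See \cite{ram}, or \cite[Theorem~1]{mctague}.
\end{proof}

Set $d(\cP)=\ell$ if $N(\cP)$ is a power of a prime $\ell$, and
$d(\cP)=1$ otherwise.  By Ram's theorem, $d(\cP)$ is the greatest
common divisor of the numbers $\binom{|B|}{s}$ with $B\in\cP$ and
$0<s<|B|$.  We call a finite list of paths, with repetitions allowed,
\emph{$\cP$-symmetry preserving} if the average of their attributions
satisfies the equalities required of a single $\cP$-symmetry preserving
path.

\begin{thm}\label{t:sharp}
  Let $p$ and $q$ be distinct points of $\Delta$, and let $k\ge1$.
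  \begin{itemize}
  \item[(1)] If $d(\cP)$ does not divide $k$, then for every
    $\cP$-symmetry preserving list of $k$ paths from $p$ to $q$, the
    union of their images contains an arc from $p$ to $q$ inside
    $\Delta$.
  \item[(2)] If $d(\cP)$ divides $k$, then there is a $\cP$-symmetry
    preserving list of $k$ polygonal paths from $p$ to $q$ whose images
    meet $\Delta$ only at $p$ and $q$.
  \end{itemize}
  In particular, the conclusion of Theorem~\ref{t:arc} holds for all
  $\cP$-symmetry preserving paths from $p$ to $q$ if and only if
  $N(\cP)$ is a prime power.
\end{thm}

\begin{proof}
  Fix $\varepsilon>0$.  For a nonempty proper subset $S$ of a block,
  let $\lambda_S$ be the path made of the two segments from $p$ to
  $y_S$ and from $y_S$ to $q$, where
  \[
    y_S=\frac{p+q}{2}+\varepsilon\sum_{i\in S}e_i\,.
  \]
  Since $y_S\notin\Delta$, this path meets $\Delta$ only at $p$ and
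  $q$.  Let $\mathcal{L}(B,s)$ be the list of the $\binom{|B|}{s}$
  paths $\lambda_S$ with $S\subset B$ and $|S|=s$.  A transposition
  inside any block permutes this list, so it is $\cP$-symmetry
  preserving by (\ref{e:swap}).

  We will also use the following construction.  Given $b+1$ paths from
  $p$ to $q$, called forward, and $b$ more, called backward, traverse
  the two kinds alternately, running the backward ones from $q$ to $p$.
  The result is a single path from $p$ to $q$.  Its attributions are
  the sum of the forward ones minus the sum of the backward ones.

  Proof of (1).  Here $d(\cP)=\ell$ is a prime not dividing $k$.  Take
  a block $B$ with $|B|>1$.  Its size is a power of $\ell$, so there
  are positive integers $a,b$ with $ak-b|B|=1$.  Use $a$ copies of the
  given list as forward paths and $b$ copies of $\mathcal{L}(B,1)$ as
  backward paths.  The resulting path is $\cP$-symmetry preserving, and
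  it meets $\Delta$ in the same set as the union of the given paths.
  Now apply Theorem~\ref{t:arc}.

  Proof of (2).  Choose integers $z_{B,s}$ with
  $\sum z_{B,s}\binom{|B|}{s}=k$.  Take $|z_{B,s}|$ copies of
  $\mathcal{L}(B,s)$, as forward paths if $z_{B,s}>0$ and as backward
  paths if $z_{B,s}<0$.  The forward paths outnumber the backward ones
  by $k$.  Set aside $k-1$ forward paths, and combine all the other
  paths into one.  We obtain $k$ polygonal paths that meet $\Delta$
  only at $p$ and $q$.  The sum of their attributions is an integer
  combination of those of the lists $\mathcal{L}(B,s)$, so they form a
  $\cP$-symmetry preserving list.
\end{proof}

The paths in (2) can be kept as close as we wish to the segment from
$p$ to $q$, by taking $\varepsilon$ small.  They can be parametrized
smoothly, by slowing to a stop at each corner.  The equality of
attributions extends to every symmetric function admissible for all of
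them, since (\ref{e:swap}) remains valid for such functions.  So the
failure in (2) is not caused by our weaker definitions.

\begin{cor}
  Let $n\ge2$.  Every path from $(0,\dots,0)$ to $(1,\dots,1)$ in
  $\R^n$ that preserves the symmetry of each pair of variables passes
  through all points of the segment between them if and only if $n$ is
  a prime power.
\end{cor}

\begin{proof}
  Take the partition with one block.  Its diagonal is a line, and an
  arc in a line is a segment.
\end{proof}

The smallest cases in which the diagonal can be avoided are easy to
write down.

\begin{example}
  Let $n=5$, with blocks $\{1,2\}$ and $\{3,4,5\}$.  Travel forward
  along $\lambda_{\{3\}}$, back along $\lambda_{\{1\}}$, forward along
  $\lambda_{\{4\}}$, back along $\lambda_{\{2\}}$, and forward along
  $\lambda_{\{5\}}$.  This path is $\cP$-symmetry preserving.  As
  Theorem~\ref{t:arc} requires, it contains an arc from $p$ to $q$ on
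  which $x_1=x_2$, and another on which $x_3=x_4=x_5$.  Yet both
  conditions hold together only at $p$ and $q$.

  For a single block the first case is $n=6$, where
  $\binom61+\binom62-\binom63=1$.  Going forward along the $21$ paths
  $\lambda_S$ with $|S|\le2$ and back along the $20$ with $|S|=3$
  preserves the symmetry of every pair of variables, and touches the
  line through $p$ and $q$ at no other point.
\end{example}

Finally, we show that loops cannot be allowed in
Theorem~\ref{t:loopfree} or in Corollary~\ref{c:ig}.

\begin{counterex}\label{c:loops}
  Let $n\ge2$.  Given $p$ and $q$, consider the $n!$ staircase paths
  that move the coordinates from $p$ to $q$ one at a time.  Their
  average is the Shapley--Shubik method, which is known to preserve
  symmetry \cite{sty}.  Traverse all of them in succession, returning
  from $q$ to $p$ along the segment between one staircase and the next.
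  In the plane, with $p=(0,0)$ and $q=(1,1)$, this is the path
  \[
    (0,0)\to(1,0)\to(1,1)\to(0,0)\to(0,1)\to(1,1)\,.
  \]
  The resulting path method has attributions
  $n!\,\mathrm{Sh}-(n!-1)\,\mathrm{IG}$, where $\mathrm{Sh}$ denotes
  the Shapley--Shubik attributions.  It is symmetry preserving and
  affine scale invariant, because both terms are.  Its path from
  $(0,\dots,0)$ to $(1,\dots,1)$ leaves every hyperplane $x_i=x_j$.
  For these endpoints and $F(x)=x_1^2x_2$, the first variable receives
  $2/3$ from IG and $1/2$ from $\mathrm{Sh}$, so it receives
  $2/3-n!/6$ from the new method.  The method is therefore different
  from IG.
\end{counterex}

\section{Conclusions}

Symmetry preservation constrains every path of finite length.  When two
variables are tied at the baseline and at the input, the path must
contain an arc along which they stay tied.  For a path without loops
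this is the entire path, so the theorem of Lerma and Lucas and the
characterization of IG by Lundstrom and Razaviyayn hold with no
monotonicity assumption.

With loops there are other symmetry-preserving path methods, and for
larger patterns of ties the answer is arithmetic.  An arc that keeps
all the ties at once is unavoidable exactly when the product of the
sizes of the tied groups is a prime power.  These results concern paths
chosen independently of the network, and they do not restrict methods
that adapt the path to the function being explained.

\end{document}
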